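# Random Lags Identify Every Parameter of a Linear Time-Series Model with Latent Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a collection of time series in which each observed variable has a hidden memory and reads it after a random lag. The dynamics are linear and the noise is Gaussian. Hosseini, Kannan, Zhang and Poovendran introduced this model and showed that a few combinations of its matrices can be learned when the parameters are generic.

We prove that the whole model can be learned, without genericity. Suppose that the system is stable, the lag is not constant, and the feedback matrix and the observation noise covariance are nonsingular. Then the law of the observations determines all three system matrices, both noise covariances and the lag distribution. The only exception is an explicit family with no state noise, where there are exactly two solutions. We also give a consistent estimator that recovers the signed dependency graph, and a closed-form estimator for generic systems with maximum lag at least four.

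## I. Introduction

Linear autoregressions have been used to infer who influences whom since the work of Granger [2]. When part of the system is hidden, the regression coefficients mix direct effects with effects that pass through the hidden part. One must then ask whether any amount of data can separate the two.

Hosseini et al. [1] posed this question for a model with one latent memory per observed variable. A matrix $A$ couples the memories, $B$ writes observations into memory, and $D$ couples the observations directly. Each memory is read with a lag drawn from a distribution $q$ on $\{0,\dots,\theta_{\max}\}$. Their main theorem identifies $A+q_0B+D$ and $q_1B-AD$ for generic parameters, and also $B$ up to scale when $\theta_{\max}\ge2$. They regard the individual matrices as not fully learnable, because half of the variables are hidden.

We show that randomness of the lag removes this obstacle. The contributions are as follows.

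1. We identify $A$, $B$, $D$, the noise covariances and $q$ (Theorem 1).
   - The result covers every nonconstant lag, including $\theta_{\max}=1$, and $\theta_{\max}$ need not be known.
   - Explicit hypotheses replace genericity. The matrices $A$ and $D$ may be sparse, singular or zero.
2. We show that the hypotheses on $B$ and on the lag cannot be dropped, and that covariances alone cannot give the result (Proposition 1).
3. We give two estimators. One is consistent wherever Theorem 1 gives uniqueness. The other needs only linear algebra and applies to generic systems with $\theta_{\max}\ge4$.

To see why random lags help, suppose that two readings happen to consult the same stored value. After the effect of $D$ is removed, their difference is pure observation noise, whatever happened earlier. We cannot tell when such a coincidence occurs, but it leaves an exactly Gaussian component in the law of the data. The proof isolates components of this kind and reads the dynamics from them.

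Section II discusses earlier work and Section III defines the model. Section IV derives two relations between the model and the observed law. Section V contains the main theorem and the estimators, and Section VI concludes. The main theorem is proved in the Appendix.

## II. Related Work

The closest result is Theorem 1 of [1], and we know of no later strengthening for this model. For autoregressions with hidden components and a fixed lag, Jalali and Sanghavi [3] recover a sparse observed block when the latent series are few. Geiger et al. [4] allow as many latent as observed series. They identify the observed block generically under independent non-Gaussian noise, and up to finitely many choices when the observations do not affect the hidden series. Our noise is Gaussian and feedback is present.

Random lags make the model a switching linear system. Balsells-Rodas et al. [5], [6] identify switching systems up to changes of latent coordinates, under injectivity conditions on the map from state to observation. Those conditions fail here, since the state has dimension $p(\theta_{\max}+1)$ and the observation has dimension $p$. The classical theorem on finite Gaussian mixtures [7] does not apply either, because the stationary law mixes over the entire past of the lags. See [8] for recent work on infinite mixtures.

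Several of our tools are borrowed. Filtering the observations down to finitely many noise terms follows [4]. The description of a random delay as a filter plus diagonal noise appears in [9]. Lemma 2 starts from the identifiability of univariate scale mixtures [10], and Lemma 5 uses the standard uniqueness argument for linear realizations [11]. Algorithm 1 fits the empirical characteristic function [12]. The first step of Algorithm 2 is the covariance recursion of [1].

## III. Model and Problem Setup

The observed process $x_t\in\mathbb R^p$ and the latent process $z_t\in\mathbb R^p$ satisfy

$$
z_t=Az_{t-1}+Bx_{t-1}+v_t,\qquad x_t=z_{t-\Theta_t}+Dx_{t-1}+w_t. \tag{1}
$$

We write $Y(i)$ for the $i$-th entry of a vector or the $i$-th row of a matrix. The $i$-th entry of $z_{t-\Theta_t}$ is $z_{t-\Theta_t(i)}(i)$. The variables $v_t\sim N(0,\Sigma_V)$, $w_t\sim N(0,\Sigma_W)$ and $\Theta_t(i)\sim q$ are all independent. The distribution $q$ has finite support in the nonnegative integers, with largest point $\theta=\theta_{\max}$. The lag is *random* if $q$ is not a point mass. The parameter is $\pi=(A,B,D,\Sigma_V,\Sigma_W,q)$.

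For $\theta\ge1$ the state is $s_t=(x_t,z_t,\dots,z_{t-\theta+1})\in\mathbb R^m$, where $m=p(\theta+1)$. For $\theta=0$ it is $(x_t,z_t)$. Let $C$ be the projection with $Cs_t=x_t$. Let $M_k$ be the matrix that maps $s_{t-1}$ to $s_t$ when $\Theta_t=k$ and the noise is zero.

The system is *stable* if $\mathbb E[M_{\Theta_t}\otimes M_{\Theta_t}]$ has spectral radius less than one. Products of the $M_{\Theta_t}$ then decay geometrically in mean square. Iterating (1) gives a stationary solution, which is centered Gaussian given all the lags. A trajectory started at the origin, as in [1], approaches it geometrically in mean square. The *observed law* is the law of the stationary process $x$.

Let $\mathcal P$ be the set of stable parameters with $B$ invertible and $\Sigma_W\succ0$. The covariance $\Sigma_V$ may be singular, and $\theta$ varies freely within $\mathcal P$.

## IV. System Equations

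We begin with the second-order structure. Let $L$ be the backshift operator, $q(L)=\sum_jq_jL^j$ and $\rho_j=\sum_kq_kq_{k+j}$. Put

$$
\Phi_1=A+q_0B+D,\qquad \Phi_2=q_1B-AD,\qquad \Phi_{j+1}=q_jB\quad(j\ge2).
$$

Let $y_t=x_t-\sum_l\Phi_lx_{t-l}$ and $\Gamma_j=\mathbb E[y_ty_{t-j}^\top]$.

**Lemma 1.** *Let $\Delta$ be diagonal with $\Delta_{ii}=\sum_kq_k\mathbb E\big[(z_{t-k}(i)-q(L)z_t(i))^2\big]$. There is a white noise $u$, uncorrelated with $v$ and with covariance $\Sigma_U=\Sigma_W+\Delta$, such that*

$$
x_t=q(L)z_t+Dx_{t-1}+u_t,\qquad y_t=q(L)v_t+(I-AL)u_t. \tag{2}
$$

*Hence*

$$
\Gamma_0=\rho_0\Sigma_V+\Sigma_U+A\Sigma_UA^\top,\qquad \Gamma_1=\rho_1\Sigma_V-A\Sigma_U,\qquad \Gamma_j=\rho_j\Sigma_V\ \ (j\ge2). \tag{3}
$$

*Proof.* Let $e_t=z_{t-\Theta_t}-q(L)z_t$. Given all the noises and the lags before time $t$, its coordinates are centered and independent. So $e$ is white, has covariance $\Delta$, and is uncorrelated with $v$ and $w$. Taking $u=w+e$ gives the first identity in (2). Applying $I-AL$ gives the second, and (3) follows. ∎

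The next relation goes beyond covariances. Fix a finite time window $\mathcal I$. A *probe* is a random vector $\xi$ that is a fixed linear function of $(x_t)_{t\in\mathcal I}$. Its *response* and *state response* are the random matrices

$$
X_t=\mathbb E[x_t\xi^\top\mid\Theta],\qquad S_t=\mathbb E[s_t\xi^\top\mid\Theta],
$$

where the conditioning is on all the lags. If $\xi$ involves only times $t\le0$, these matrices depend only on the lags up to time $\max(t,0)$, and

$$
S_t=M_{\Theta_t}S_{t-1},\qquad X_t=CS_t\qquad(t\ge1). \tag{4}
$$

Responses therefore follow the dynamics without noise.

**Lemma 2.** *For any probe and any fixed matrices $H_t$, the observed law determines $\Pr(X_t=H_t\text{ for all }t\in\mathcal I)$.*

*Proof.* Stack the window into a vector $\mathbf x$, with conditional covariance $K$ given $\Theta$. Write $\xi=U^\top\mathbf x$, and stack the $H_t$ into $H$. The event in question is $\{KU=H\}$. For any vector $c$ and $\tau\ge0$,

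$$
\mathbb E\cos(\sqrt{2\tau}\,c^\top\mathbf x)=\mathbb E\exp(-\tau c^\top Kc).
$$

By uniqueness of Laplace transforms, the law of $c^\top Kc$ is determined.

Fix vectors $a,b$, and put $u=Ua$ and $h=Ha$. For each $\lambda>0$ we then know the law of

$$
\begin{aligned}
Y_\lambda&=(\lambda u+b)^\top K(\lambda u+b)-\lambda^2u^\top h-2\lambda b^\top h\\
&=\lambda^2u^\top(Ku-h)+2\lambda b^\top(Ku-h)+b^\top Kb .
\end{aligned}
$$

As $\lambda\to\infty$, bounded convergence gives

$$
\Pr(|Y_\lambda|\le\sqrt\lambda)\to\Pr\big(u^\top(KU-H)a=0,\ b^\top(KU-H)a=0\big).
$$

Average the limit over independent standard Gaussian $a$ and $b$. For fixed $K$, the last event has probability one if $KU=H$ and zero otherwise. The average is therefore $\Pr(KU=H)$. ∎

## V. Algorithm and Main Results

### A. Identifiability of Model Parameters

**Definition 1.** A parameter $\pi\in\mathcal P$ is *identifiable* if no other element of $\mathcal P$ has the same observed law.

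**Definition 2.** A parameter with a random lag is *exceptional* if $\theta=1$, $A=-I$ and $\Sigma_V=0$. Its *mirror* is $(-I,\,-B,\,B+D,\,0,\,\Sigma_W,\,(q_1,q_0))$.

An exceptional system satisfies $z_t+z_{t-1}=Bx_{t-1}$. Replacing $z$ by $-z$ and every lag by one minus itself turns it into its mirror and leaves $x$ unchanged. So the mirror is also stable and has the same observed law. There is no other ambiguity.

**Theorem 1.** *Let $\pi\in\mathcal P$ have a random lag.*

- *If $\pi$ is not exceptional, it is identifiable: the observed law determines $A$, $B$, $D$, $\Sigma_V$, $\Sigma_W$ and $q$.*
- *If $\pi$ is exceptional, its mirror is the only other element of $\mathcal P$ with the same observed law.*

*Proof.* See the Appendix. ∎

Generic stable parameters with $\theta\ge1$ fall under the first case. So does the structured setting of the algorithm in [1], where $A$ is sparse and $B$ and $D$ are diagonal. For $p\ge2$ that setting has measure zero, so a generic statement does not cover it.

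**Corollary 1.** *Consider a stable system with a random lag, positive definite noise covariances and a positive diagonal $B$. It is identifiable, whatever the zero patterns of $A$ and $D$.*

The following facts show what cannot be improved.

**Proposition 1.**

*(a) If $B=0$, adding a positive integer to the lag does not change the observed law.*

*(b) Fix $q$ supported in $\{0,1\}$. Every nonempty open set of stable $(A,B,D,\Sigma_V,\Sigma_W)$ contains two points with the same autocovariances of $x$. If $q$ is a point mass, these points have the same observed law.*

*Proof.* In (a), $z$ is stationary and independent of $(w,\Theta)$, so it may be shifted in time.

In (b), the spectral density of $x$ is determined by $(\Phi_1,\Phi_2,\Gamma_0,\Gamma_1)$. These are $3p^2+p(p+1)/2$ continuous functions of $3p^2+p(p+1)$ variables. By invariance of domain, they are not injective on any open set. With a constant lag, $x$ is Gaussian. ∎

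### B. Learning Algorithms

The first estimator applies to every identifiable parameter. It is a statistical construction, and we make no claim about its running time.

List all scalar probes on positive times with rational coefficients as $\xi_1,\xi_2,\dots$. Allowing repetitions, arrange that $\xi_j$ uses only $x_1,\dots,x_j$ and that its coefficients have $\ell_1$ norm at most $j$. Put $\psi_j(\pi)=\mathbb E_\pi\cos\xi_j$. These numbers determine the observed law, since that law is symmetric.

For an integer $\nu\ge1$, let $\mathcal P_\nu\subset\mathcal P$ be defined by three bounds: $\theta\le\nu$; the matrices $A,B,B^{-1},D,\Sigma_V,\Sigma_W,\Sigma_W^{-1}$ have norm at most $\nu$; and the spectral radius in the definition of stability is at most $1-1/\nu$.

> **Algorithm 1: Learning the parameters and their sign pattern**
>
> **Input:** $x_1,\dots,x_T$.
>
> 1. Compute $\hat\psi_j=T^{-1}\sum_{t=0}^{T-j}\cos\xi_j(x_{t+1},\dots,x_{t+j})$.
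> 2. Call $\pi'$ feasible if $d_T(\pi'):=\sum_j2^{-j}|\hat\psi_j-\psi_j(\pi')|\le T^{-1/4}$.
> 3. Find the smallest $\nu$ for which $\mathcal P_\nu$ has a feasible point. Declare failure if there is none.
> 4. Return a feasible point of $\mathcal P_\nu$ with the fewest nonzero entries in $(A,B,D,q)$.

**Theorem 2.** *Let $\pi\in\mathcal P$ be identifiable, and let the data be stationary or started at the origin. Fix $\varepsilon>0$. With probability $1-O(T^{-1/2})$, the output is within $\varepsilon$ of $\pi$, has exactly the sign patterns of $A,B,D$, and has exactly the support of $q$. The implied constant depends on $\pi$ and $\varepsilon$.*

*Proof.* Restarting the system from zero changes its state $h$ steps later by $O(\gamma^h)$ in $L^2$, for some $\gamma<1$. So two terms of $\hat\psi_j$ at distance $h>j$ have covariance $O(j\gamma^{h-j})$. The missing terms and the initial condition contribute $O(j/T)$. Thus $\|\hat\psi_j-\psi_j(\pi)\|_{L^2}=O(j/\sqrt T)$, and $\mathbb E\,d_T(\pi)^2=O(1/T)$. By Markov's inequality, $\pi$ is feasible with probability $1-O(T^{-1/2})$.

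Storing extra past values of $z$ adds only zero eigenvalues to $\mathbb E[M_{\Theta_t}\otimes M_{\Theta_t}]$. We may therefore use one state dimension throughout $\mathcal P_\nu$, and this set is compact. Geometric decay is uniform on it, so each $\psi_j$ is a uniform limit of continuous functions there.

Let $\nu_0$ be least with $\pi\in\mathcal P_{\nu_0}$. On that set, $\sum_j2^{-j}|\psi_j(\pi')-\psi_j(\pi)|$ is continuous in $\pi'$ and vanishes only at $\pi$. It is at most $2T^{-1/4}$ when $\pi$ and $\pi'$ are both feasible. So if $T$ is large and $\pi$ is feasible, Step 3 selects $\nu_0$ and all candidates lie within $\varepsilon$ of $\pi$.

We may take $\varepsilon$ smaller than the magnitude of every nonzero entry of $\pi$. Each candidate then has the right sign at all those entries. Since $\pi$ is itself a candidate, Step 4 allows no further nonzero entries. ∎

For longer lags, covariances suffice generically. Write $\Sigma_{X_j}=\mathbb E[x_tx_{t-j}^\top]$.

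> **Algorithm 2: Closed-form recovery**
>
> **Input:** $\theta\ge4$ and estimates of $\Sigma_{X_0},\dots,\Sigma_{X_{2\theta+2}}$.
>
> 1. Solve $\Sigma_{X_j}=\sum_{l=1}^{\theta+1}\Phi_l\Sigma_{X_{j-l}}$, $\theta+2\le j\le2\theta+2$, for the $\Phi_l$. Compute $\Gamma_0,\dots,\Gamma_\theta$.
> 2. Put $c_j=\operatorname{tr}(\Phi_{j+1}\Phi_{\theta+1}^\top)/\operatorname{tr}(\Phi_{\theta+1}\Phi_{\theta+1}^\top)$ and $\gamma_j=\operatorname{tr}\Gamma_j/\operatorname{tr}\Gamma_\theta$.
> 3. Put $a=\gamma_{\theta-1}-c_{\theta-1}$ and $b=\gamma_{\theta-2}-c_{\theta-2}-ac_{\theta-1}$. Normalize $(1,a,b,bc_3/c_2,\dots,bc_\theta/c_2)$ to obtain $q$.
> 4. Set $B=\Phi_{\theta+1}/q_\theta$ and $\Sigma_V=\Gamma_\theta/\rho_\theta$. Put $F_1=\Phi_1-q_0B$, $F_2=q_1B-\Phi_2$, $G_0=\Gamma_0-\rho_0\Sigma_V$ and $G_1=\rho_1\Sigma_V-\Gamma_1$.
> 5. Set $A=(G_1-F_2G_1^\top)(G_0-F_1G_1^\top)^{-1}$, $D=F_1-A$ and $\Sigma_U=G_0-AG_1^\top$.
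> 6. Compute $\Delta$ from the Lyapunov equation of the linear system formed by the first equations of (1) and (2). Set $\Sigma_W=\Sigma_U-\Delta$.

**Proposition 2.** *Let $\pi\in\mathcal P$ have $\theta\ge4$, $q_0q_2>0$ and $\Sigma_V\ne0$. Suppose that the block Toeplitz matrix of Step 1 and $\Sigma_U-D\Sigma_UA^\top$ are nonsingular. Then Algorithm 2 returns $\pi$ from exact covariances. A sufficiently small input error $\delta$ causes an output error $O(\delta)$.*

*Proof.* Step 1 is valid because, by (2), $y_t$ is uncorrelated with $x_{t-j}$ for $j>\theta$. We have $c_j=q_j/q_\theta$ for $j\ge2$. Since $\theta-2\ge2$, equation (3) gives $a=q_1/q_0$ and $b=q_2/q_0$.

Step 4 then yields $F_1=A+D$, $F_2=AD$, $G_1=A\Sigma_U$ and $G_0=\Sigma_U+A\Sigma_UA^\top$. Step 5 follows from

$$
G_0-F_1G_1^\top=\Sigma_U-D\Sigma_UA^\top,\qquad G_1-F_2G_1^\top=A(\Sigma_U-D\Sigma_UA^\top).
$$

The system in Step 6 has the stable state matrix $\mathbb E M_{\Theta_t}$, so its Lyapunov equation is nonsingular. Every step is a rational map that is regular at the true input, which gives the error bound. ∎

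These conditions are generic. The Toeplitz matrix is the matrix $M^{(\theta_{\max})}$ of [1], whose appendix shows it to be generically nonsingular. The other determinant is rational in the parameters and nonzero when $D=0$.

## VI. Conclusion

A random reading lag makes it possible to separate latent interactions, feedback and direct effects, although the noise is Gaussian and half of the variables are hidden. Three questions remain open.

- The proof uses the invertibility of $B$. The range between invertible $B$ and the unidentifiable case $B=0$ is not classified.
- For $\theta=1$, covariances are insufficient. A computationally efficient estimator would have to use other statistics.
- Our error bounds have constants that depend on the system. Their growth with $p$ and $\theta$ is unknown.

## Appendix: Proof of Theorem 1

We first construct a probe whose state response is the identity with positive probability. Lemma 2 forces any competing model to reproduce its response. This reveals the lags of both models over a stretch of time, and there we compare the parameters directly.

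Throughout, $\pi\in\mathcal P$ has a random lag, and $r_t=x_t-Dx_{t-1}$.

**Lemma 3.** *For $k\in\{0,\dots,\theta\}^p$ the following hold.*

*(a) $M_k-I$ is invertible.*

*(b) Row $i$ of $CM_k$ depends on $k$ only through $k_i$. Call it $\ell_{i,k_i}$. The rows $\ell_{i,0},\dots,\ell_{i,\theta}$ are distinct.*

*(c) Some $\kappa\in(\operatorname{supp}q)^p$ has $M_\kappa$ invertible. If $\theta\ge2$, then $M_k$ is invertible only for $k=(\theta,\dots,\theta)$.*

*(d) If $M_k$ is invertible, the stack of $C,CM_k,\dots,CM_k^{\theta+1}$ has rank $m$.*

*Proof.* (a) If $M_ks=s$, all latent blocks of $s$ equal the updated latent value, so the lag is irrelevant. Then $s$ is fixed by every $M_l$, and stability forces $s=0$.

(b) The row $\ell_{i,j}$ is the functional $s_0\mapsto(Dx_0+z_{1-j})(i)$, where $z_1=Az_0+Bx_0$. These are distinct because $B(i)\ne0$.

(c) Let $\theta\ge2$. A state in $\ker M_k$ has $z_0=\dots=z_{2-\theta}=0$ and $Bx_0=0$. The kernel thus consists of the states whose only nonzero entries are $z_{1-\theta}(i)$ with $k_i\ne\theta$.

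For $\theta=1$, eliminating $x_0$ shows that $M_k$ is invertible exactly when $\det(\operatorname{diag}k-DB^{-1}A)\ne0$. This polynomial is affine in each $k_i$, and the coefficient of $k_1\cdots k_p$ is one. It cannot vanish on all of $\{0,1\}^p$.

(d) Suppose that a noiseless trajectory with constant lag $k$ has $x_0=\dots=x_{\theta+1}=0$. Each entry $z_1(i)$ is read at time $1+k_i$, so $z_1=0$. Then $z_2=\dots=z_\theta=0$. Hence $M_k^\theta s_0=0$, and $s_0=0$. ∎

**Lemma 4.** *There are a window $[-N,0]$, an $m$-dimensional probe on it, and an event of positive probability determined by the lags in that window, on which $X_{-N},\dots,X_0$ are constant and $S_0=I$.*

*Proof.* Fix $k\in\operatorname{supp}q$ with $k<\theta$, and let $g=\theta-k$. A *schedule* is a sequence $(\omega_t)_{t\le0}$ equal to $\theta$ except at finitely many times, called *defects*, where it equals $k$. It assigns the lag $\omega_t$ to every coordinate at time $t$. Put $\phi(t)=t-\omega_t$.

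Let $t,t'\le0$ have $j=\phi(t)-\phi(t')\ge0$. When the lags follow the schedule, (1) gives

$$
r_t-A^jr_{t'}-\sum_{l=0}^{j-1}A^lBx_{\phi(t)-l-1}=w_t-A^jw_{t'}+\sum_{l=0}^{j-1}A^lv_{\phi(t)-l}. \tag{5}
$$

The left side is a probe, and the right side involves only finitely many noises.

For $\eta\in\mathbb R^m$, let $\alpha_t$ and $\beta_t$ be the coefficient vectors of $v_t$ and $w_t$ in $\eta^\top s_0$ under the schedule. They depend only on $\omega_t,\dots,\omega_0$, and $\beta_t$ does not depend on $\omega_t$. The chain rule gives

$$
\beta_t=D^\top\beta_{t+1}+B^\top\alpha_{t+1}\quad(t\le-1), \tag{6}
$$

$$
\alpha_t=A^\top\alpha_{t+1}+\sum_{u:\,\phi(u)=t}\beta_u\quad(t\le-\theta). \tag{7}
$$

The vector $\beta_0$ is the $x_0$ block of $\eta$. For $-\theta<t\le0$, equation (7) holds with the $z_t$ block of $\eta$ added and with $\alpha_1=0$. So the coefficients all vanish only if $\eta=0$.

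Let $\mathcal N(\omega)$ be the space of $\eta$ for which all covariances with (5) vanish:

$$
\Sigma_W\beta_t-A^j\Sigma_W\beta_{t'}+\sum_{l=0}^{j-1}A^l\Sigma_V\alpha_{\phi(t)-l}=0. \tag{8}
$$

It suffices to find a schedule with $\mathcal N(\omega)=0$. Then some $m$ coordinates of the probes (5) have linearly independent covariance vectors with $s_0$. Take a window containing all the times involved, and the event that the lags follow $\omega$ on it. On this event the responses depend only on the prescribed lags, so they are constant. A linear change of the probe makes $S_0=I$.

Call $\omega$ *good* if every nonzero $\eta\in\mathcal N(\omega)$ has $\beta_t\ne0$ for infinitely many $t$. We start from a good schedule and shrink $\mathcal N$ while keeping the schedule good.

*Step 1: how goodness can fail.* Suppose $0\ne\eta\in\mathcal N(\omega)$ has $\beta_t=0$ for all sufficiently early $t$. By (6) and invertibility of $B$, the same holds for $\alpha_t$. Let $\sigma$ be the earliest time with $(\alpha_\sigma,\beta_\sigma)\ne0$. Equation (6) at $\sigma-1$ shows that $\beta_\sigma\ne0$.

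Apply (8) with $t=\sigma$ and $t'$ very early. If $\omega_\sigma\ge1$, it gives $\beta_\sigma=0$, which is false. Therefore

$$
\omega_\sigma=0,\qquad \Sigma_V\alpha_\sigma=-\Sigma_W\beta_\sigma\ne0. \tag{9}
$$

In particular, the schedule without defects is good.

*Step 2: no periodicity.* Let $\omega$ be good and $0\ne\eta\in\mathcal N(\omega)$. We claim that $\beta_\tau\ne\beta_{\tau+g}$ for arbitrarily early $\tau$. Otherwise $\beta$ has period $g$ at early times, and by (6) so does $\alpha$. At such times (7) and (8) give

$$
\alpha_t-A^\top\alpha_{t+1}=\beta_{t+\theta},\qquad \Sigma_W\beta_{t+\theta}-A\Sigma_W\beta_{t+\theta-1}+\Sigma_V\alpha_t=0. \tag{10}
$$

Multiply the second identity by $\alpha_t^\top$, sum over a period, and use the first. The result is

$$
\sum_t\big(\beta_t^\top\Sigma_W\beta_t+\alpha_t^\top\Sigma_V\alpha_t\big)=0 .
$$

So $\beta$ vanishes at all early times, contradicting goodness.

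*Step 3: adding a defect.* Finitely many of the equations (8) define $\mathcal N(\omega)$. Choose $\tau$ as in Step 2, so early that $\tau+\theta$ precedes time $0$, every defect, and every time in those equations. Add a defect at $\tau$ to obtain $\omega^+$. The defining equations are unchanged, so $\mathcal N(\omega^+)\subseteq\mathcal N(\omega)$.

Under $\omega^+$, the times $\tau$ and $\tau+g$ read the same latent value. Equation (8) with $j=0$ then requires $\beta_\tau=\beta_{\tau+g}$. Neither vector has changed, so our $\eta$ is excluded and the inclusion is strict.

*Step 4: $\omega^+$ is good.* Suppose not, and take a vector witnessing this. Write $(\alpha,\beta)$ for its coefficients under $\omega^+$ and $(\tilde\alpha,\tilde\beta)$ for those under $\omega$. They agree after time $\tau$, and $\beta_\tau=\tilde\beta_\tau$. By (9), $k=0$ and the earliest nonzero time $\sigma$ is a defect.

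If $\sigma$ is an old defect, both sequences vanish on $(\tau,\tau+\theta]$. Then (6) and (7) make $(\tilde\alpha,\tilde\beta)$ vanish at all earlier times, contradicting the goodness of $\omega$. So $\sigma=\tau$.

Put $b=\beta_\tau=\beta_{\tau+\theta}\ne0$ and $c=\beta_{\tau+\theta-1}$. By (7), $\tilde\alpha_\tau=\alpha_\tau-b$. The second identity in (10) holds for $\omega$ at $t=\tau$, and together with (9) it gives

$$
\Sigma_Vb=-A\Sigma_Wc .
$$

Multiplying by $\alpha_\tau^\top$ and using (9) again,

$$
b^\top\Sigma_Wb=(A^\top\alpha_\tau)^\top\Sigma_Wc .
$$

Now apply (7) for $\omega^+$ at $\tau-1$, where $\alpha_{\tau-1}=0$. It gives $A^\top\alpha_\tau=-c$ if $\theta\ge2$. If $\theta=1$, no observation reads $z_{\tau-1}$, and it gives $A^\top\alpha_\tau=0$. In both cases $b^\top\Sigma_Wb\le0$, a contradiction.

After at most $m$ additions of a defect, $\mathcal N(\omega)=0$. ∎

Now let $\pi'\in\mathcal P$ have the same observed law as $\pi$, and mark its objects with primes. Its lag must be random. Indeed, by Lemmas 3(b) and 4, a response on $[-N,1]$ under $\pi$ takes two different values with positive probability. With a constant lag every response is deterministic, contrary to Lemma 2. The conclusion of Theorem 1 is symmetric in the two models, so we may assume $\theta'\le\theta$.

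Use the probe of Lemma 4 for $\pi$ in both models. Fix $\kappa$ as in Lemma 3(c), and put $M=M_\kappa$. Let $H_t$ be the constant responses of Lemma 4 for $t\le0$, and let $H_t=CM^t$ for $t\ge0$. Define

$$
\mathcal E_n=\{X_t=H_t,\ -N\le t\le n\},
$$

and define $\mathcal E_n'$ in the same way. The event $\mathcal E_n$ occurs if the event of Lemma 4 is followed by $n$ lags equal to $\kappa$. By Lemma 2, $\Pr(\mathcal E_n')=\Pr(\mathcal E_n)>0$. Set $n_0=(p+2)(\theta+2)$.

**Lemma 5.** *We have $\theta'=\theta$. There is exactly one pair $(\kappa',Q)$, with $\kappa'\in\{0,\dots,\theta\}^p$ and $Q$ invertible, such that*

$$
CQ=C,\qquad M'_{\kappa'}Q=QM. \tag{11}
$$

*Almost surely on $\mathcal E_n'$, we have $\Theta_t'=\kappa'$ and $S_t'=QM^t$ for $n_0\le t\le n$. In particular, taking $\pi'=\pi$, we have $\Theta_t=\kappa$ and $S_t=M^t$ on $\mathcal E_n$ at these times.*

*Proof.* Let $n\ge n_0$, work on $\mathcal E_n'$, and put $n_1=(p+1)(\theta+2)$. For $0\le t\le n_1$, the stack of $H_t,\dots,H_{t+\theta+1}$ has rank $m$ by Lemma 3(d). By (4) it factors through $S_t'$, which has $p(\theta'+1)\le m$ rows. So $\theta'=\theta$ and $S_t'$ is invertible. Hence $M'_{\Theta_t'}$ is invertible for $1\le t\le n_1$.

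*A run of equal lags.* If $\theta\ge2$, Lemma 3(c) shows that $\Theta'$ is constant on $[1,n_1]$.

Let $\theta=1$, and put $Z=(0\ \ I)$ and $R=CM-D'C$. Suppose $\Theta_t'(i)=0$ and $\Theta_{t+1}'(i)=1$ for some $1\le t<n_1$. Both times read $z_t'(i)$, so

$$
R(i)M^{t-1}=(ZS_t')(i)=R(i)M^t .
$$

This nonzero row is fixed by $M$, contradicting Lemma 3(a). So each coordinate of $\Theta'$ is nonincreasing on $[1,n_1]$, and $\Theta'$ changes at most $p$ times there.

In both cases, $\Theta'$ has a constant value $k$ on some interval $(t_0,t_0+\theta+2]$ within $[1,n_1]$.

*Existence.* Put $Q=S'_{t_0}M^{-t_0}$. Then $C(M_k')^jQ=CM^j$ for $0\le j\le\theta+2$. Let $O$ and $O'$ be the stacks of Lemma 3(d) for $M$ and $M_k'$. We have $O'Q=O$ and $O'M_k'Q=OM$. Since $O'$ is injective, $(k,Q)$ satisfies (11). The equation $O'Q=O$ also shows that $k$ determines $Q$.

If $S_t'=QM^t$ and $t<n$, then $CM'_{\Theta'_{t+1}}S_t'=H_{t+1}=CM_k'S_t'$. Lemma 3(b) gives $\Theta'_{t+1}=k$, and so $S'_{t+1}=QM^{t+1}$. The run therefore continues to time $n$.

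*Uniqueness.* For $\theta\ge2$, use Lemma 3(c). For $\theta=1$, suppose $(k,Q_k)$ and $(l,Q_l)$ satisfy (11) and $J=\{i:k_i\ne l_i\}$ is nonempty. Put $Z_k=ZQ_k$ and $Z_l=ZQ_l$. The two block rows of (11) give

$$
Z_kM=A'Z_k+B'C,\qquad Z_k(i)=R(i)M^{k_i-1},
$$

and likewise for $l$. Thus $(Z_k-Z_l)M=A'(Z_k-Z_l)$. So the row space $\mathcal R$ of $Z_k-Z_l$ is invariant under right multiplication by $M$, and hence by $M^{-1}$ and $(M-I)^{-1}$.

The space $\mathcal R$ is spanned by the $|J|$ rows $R(i)M^{-1}(M-I)$, $i\in J$. By invariance it contains the rows $Z_k(i)$, $i\in J$. These are independent, so they span it. For $i\in J$, the row $Z_k(i)M$ therefore lies in the row space of $Z_k$, and so does $B'(i)C$. The rows of $C$ and $Z_k$ together form the invertible matrix $Q_k$. Hence $B'(i)=0$, a contradiction. ∎

Knowing the lags also lets us compare noise covariances.

**Lemma 6.** *Let $\mathcal F$ and $\mathcal F'$ be events of positive probability that prescribe the same response of a probe on a window, in the two models. Let $\epsilon$ be another probe on that window. Suppose that each event fixes the lags on a final segment of the window, and makes $\epsilon$ a fixed linear function of the noises in that segment. Then the conditional covariance of $\epsilon$ on $\mathcal F$ equals its conditional covariance on $\mathcal F'$.*

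*Proof.* The response of $\epsilon$ is constant on each event. Lemma 2, applied to the two probes together, shows that the constants agree. Since $\epsilon$ is linear in the window, its response determines its conditional covariance. ∎

**Lemma 7.** *If $\pi$ and $\pi'$ have the same $(A,B,D,q)$, then $\pi=\pi'$.*

*Proof.* Here $(\kappa',Q)=(\kappa,I)$. Put $\Omega(L)=\operatorname{diag}(L^{-\kappa_i})$. On $\mathcal E_n$, for $n_0<t\le n-\theta$,

$$
(I-AL)\Omega(L)r_t-Bx_{t-1}=v_t+(I-AL)\Omega(L)w_t .
$$

The same identity holds on $\mathcal E_n'$ with primed noises. Since $n$ is arbitrary, Lemma 6 shows that the two right sides have the same autocovariances.

Let $\delta_V,\delta_W,\delta_U$ be the differences between the corresponding covariances of the two models. For $|\zeta|=1$, write $a=I-A\zeta$ and $\Omega=\Omega(\zeta)$. The preceding paragraph and Lemma 1 give, respectively,

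$$
\delta_V+a\Omega\delta_W\Omega^*a^*=0,\qquad |q(\zeta)|^2\delta_V+a\delta_Ua^*=0 .
$$

The matrix $a$ is invertible for all but finitely many $\zeta$. Hence

$$
|q(\zeta)|^2\zeta^{\kappa_j-\kappa_i}(\delta_W)_{ij}=(\delta_U)_{ij}.
$$

Because the lag is random, the Laurent polynomial $|q(\zeta)|^2$ is not a monomial. So $\delta_W=0$, and then $\delta_V=0$. ∎

**Proof of Theorem 1.** Fix $n\ge n_0$. The lags at time $n+1$ are independent of $\mathcal E_n$ and $\mathcal E_n'$. By Lemma 2, the law of $X_{n+1}$ given $\mathcal E_n$ equals that of $X'_{n+1}$ given $\mathcal E_n'$. By Lemma 5, $CM_{\Theta_{n+1}}$ and $CM'_{\Theta'_{n+1}}Q$ therefore have the same law. Lemma 3(b) now gives bijections $f_i:\operatorname{supp}q\to\operatorname{supp}q'$ with

$$
\ell_{i,j}=\ell'_{i,f_i(j)}Q,\qquad q_j=q'_{f_i(j)}. \tag{12}
$$

By (11), $f_i(\kappa_i)=\kappa_i'$.

**Case 1: $\theta\ge2$.**

Here $\kappa=\kappa'=(\theta,\dots,\theta)$. Along a noiseless trajectory with this lag, $z_t=x_{t+\theta}-Dx_{t+\theta-1}$. So the rows of $H_0,\dots,H_\theta$ form a basis, and

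$$
H_{\theta+1}=(A+D)H_\theta-ADH_{\theta-1}+BH_0 .
$$

By (11), the same identity holds with $A',B',D'$. Thus $B=B'$ and $A+D=A'+D'$. In this basis,

$$
\begin{aligned}
\ell_{i,j}&=(DH_0+H_{\theta+1-j}-DH_{\theta-j})(i)\qquad(1\le j<\theta),\\
\ell_{i,0}&=\big((B+D)H_0+AH_\theta-ADH_{\theta-1}\big)(i).
\end{aligned}
$$

The same formulas with primed matrices give $\ell'_{i,j}Q$.

Take $j\in\operatorname{supp}q$ with $j<\theta$, and put $j'=f_i(j)$, so that $j'<\theta$. If $j,j'\ge1$, comparing the highest index of $H$ in (12) gives $j=j'$. Suppose instead that $j=0<j'$. The coefficient of $H_0$ gives $D'(i)=D(i)+B(i)$.

- If $j'=1$, the coefficient of $H_\theta$ gives $A(i)=I(i)$. That of $H_{\theta-1}$ then gives $D'(i)=D(i)$. So $B(i)=0$, which is impossible.
- If $j'\ge2$, the coefficient of $H_\theta$ gives $A(i)=0$. Then $\ell_{i,0}$ involves only $H_0$, whereas $\ell'_{i,j'}Q$ involves $H_{\theta+1-j'}$. This is also impossible.

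The case $j'=0<j$ is symmetric. Hence every $f_i$ is the identity, and $q=q'$. The coefficient of $H_0$ now gives $D=D'$, so $A=A'$. Lemma 7 gives $\pi=\pi'$.

**Case 2: $\theta=1$.**

Each $f_i$ either fixes or swaps $0$ and $1$. With $Z=(0\ \ I)$, equation (11) gives

$$
\ell_{i,0}-\ell_{i,1}=Z(i)(M-I),\qquad(\ell'_{i,0}-\ell'_{i,1})Q=Z(i)Q(M-I).
$$

By (12) and Lemma 3(a), $Q=\operatorname{diag}(I,\Lambda)$, where $\Lambda$ is diagonal with $-1$ at the swapped coordinates and $1$ elsewhere. Then (11) gives $A'=\Lambda A\Lambda$ and $B'=\Lambda B$. Moreover,

$$
\ell_{i,0}=(B+D\ \ \ A)(i),\qquad\ell_{i,1}=(D\ \ \ I)(i),\qquad\ell'_{i,1}Q=(D'\ \ \ \Lambda)(i).
$$

If no coordinate is swapped, the two models have the same $(A,B,D,q)$, and Lemma 7 gives $\pi=\pi'$.

Suppose coordinate $i$ is swapped. Then $A(i)=-I(i)$, so $Az=-z$ for some $z\ne0$. If $q_0=1/2$, then $(0,z)$ is an eigenvector of $\mathbb EM_{\Theta_t}$ with eigenvalue $-1$, contradicting stability. So $q_0\ne q_1$, and (12) forces every coordinate to be swapped. We obtain

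$$
A=A'=-I,\qquad B'=-B,\qquad D'=B+D,\qquad q'=(q_1,q_0).
$$

It remains to show that $\Sigma_V=0$. Fix a coordinate $i$ and omit it from the notation. The relations above are symmetric in the two models, so we may suppose $\kappa_i=0$ and $\kappa_i'=1$. With $b_t=(Bx_{t-1})(i)$, the two models read

$$
\begin{aligned}
z_t+z_{t-1}&=b_t+v_t,& r_t&=z_{t-\Theta_t}+w_t,\\
z_t'+z_{t-1}'&=-b_t+v_t',& r_t&=b_t+z'_{t-\Theta_t'}+w_t'.
\end{aligned}
$$

Intersect $\mathcal E_n$ and $\mathcal E_n'$ with the event that the response at time $n+1$ is $CM_kM^n$. This fixes $\Theta_{n+1}=k$ and $\Theta'_{n+1}=\mathbf 1-k$.

For $k_i=1$, the probe $r_{n+1}-r_n$ equals, in the two models respectively,

$$
w_{n+1}-w_n\qquad\text{and}\qquad v'_{n+1}-v_n'+w'_{n+1}-w_n'.
$$

For $k_i=0$, the probe $r_{n+1}+r_n-b_{n+1}$ equals

$$
v_{n+1}+w_{n+1}+w_n\qquad\text{and}\qquad v_n'+w'_{n+1}+w_n'.
$$

Write $\sigma_V,\sigma_W$ for the $i$-th diagonal entries of the covariances. Lemma 6 gives

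$$
\sigma_W=\sigma_V'+\sigma_W',\qquad\sigma_V+2\sigma_W=\sigma_V'+2\sigma_W'.
$$

Hence $\sigma_V+\sigma_V'=0$. This holds for every $i$, so $\Sigma_V=\Sigma_V'=0$ and $\pi$ is exceptional.

Finally, $\pi'$ and the mirror of $\pi$ have the same observed law and the same $(A,B,D,q)$. By Lemma 7 they are equal. ∎
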